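\documentclass[12pt]{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage[small]{caption}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{definition}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cand}[2]{\langle #1,#2\rangle}

\title{Approval Voting with a Common Radius:\\ Metric Distortion Below 3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elections in a metric space in which every voter approves the candidates within a common radius. Pierczy\'nski and Skowron determined the distortion of Approval Voting as a function of the fraction $p$ of voters who approve the optimal candidate. Their bound is never below $3$, and it is unbounded as $p\to0$. They also showed that every instance has a radius with distortion at most $11/3$. We improve on these results in two ways. First, we draw a quota from a fixed distribution and enlarge the radius until some candidate reaches it. With empty ballots allowed, Approval Voting then has expected distortion below $2.101$, so every instance has a radius with distortion below $2.101$. No distribution of quotas achieves $2$, and under worst-case tie-breaking no choice of radius achieves $1.88$. If voters approve their nearest candidates rather than cast empty ballots, we obtain $2.542$. Second, for a given radius and nonempty ballots, we present a randomized rule with distortion at most $\max\{3,\frac{2-p}{1-p}\}$. This is the best possible guarantee over the profiles in which at most a fraction $p>0$ of the voters approve the optimal candidate.
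\end{abstract}

\section{Introduction}\label{sec:intro}

In a single-winner election, a group of \emph{voters} has to choose one of several \emph{candidates}. Under Approval Voting (AV) each voter names the candidates she approves, and a candidate named most often wins. The quality of this choice can be measured by its \emph{metric distortion}~\cite{ABEPS}. Voters and candidates are points of a metric space, the cost of a candidate is its average distance to the voters, and the distortion is the cost of the winner divided by the smallest cost of any candidate.

Pierczy\'nski and Skowron~\cite{PS} applied this measure to AV, assuming that each voter approves the candidates within distance $r$ of her. Their main theorem~\cite[Theorem~3.4]{PS} says that if a fraction $p$ of the voters approve the optimal candidate, then the distortion of AV is at most
\begin{equation}\label{eq:f}
f(p)=\begin{cases}
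\frac{1-p}{p} & \text{for } 0<p\le\frac14,\\[2pt]
3 & \text{for } \frac14\le p\le\frac12,\\[2pt]
\frac{2-p}{1-p} & \text{for } \frac12\le p<1.
\end{cases}
\end{equation}
The bound is tight for each $p$. This suggests that one should aim for $p\in[\frac14,\frac12]$, and that $3$ is the most a common radius can offer. Since $p$ may jump over this interval as $r$ grows, the guarantee they obtain for the best radius is $11/3$~\cite[Proposition~3.5]{PS}. The radius in their proof is defined through the optimal candidate.

Our main result is that no single instance is hard for all values of $p$. In every instance, a fixed weighted average of the distortions over $p$ is below $2.101$ (Theorem~\ref{thm:main}). The reason is as follows. For AV to do badly at a large radius, this radius must be large compared with the distances from the optimum to the voters it already covers. If that happens at every large radius, then these distances grow quickly, and the optimum is itself expensive.

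This result lowers $11/3$ to $2.101$, and it also gives a way to choose the radius without knowing the optimal candidate. We draw a \emph{quota} $q$ from a fixed distribution, and enlarge the radius until some candidate is approved by at least a fraction $q$ of the voters. The expected distortion of the AV winner is then below $2.101$. We do not find the exact optimal constants, but we show that every distribution of quotas has distortion above $2$, and that even the best radius for the instance can have a winner with distortion above $1.88$.

As in the proof of the bound $11/3$, the chosen radius may leave some ballots empty. If such voters approve their nearest candidates instead, a random quota above $\frac12$ still gives distortion $\sqrt e/(\sqrt e-1)<2.542$, and this is optimal among such quotas.

In the second part of the paper we keep exactly the hypotheses of~\eqref{eq:f}: the radius is given and the ballots are nonempty. We ask whether another rule can make better use of the same ballots. No deterministic rule can. However, a simple randomized rule replaces the unbounded branch $\frac{1-p}{p}$ by $3$ and matches $f$ elsewhere. Table~\ref{tab:summary} lists our bounds.

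\begin{table}[t]
\centering\small
\begin{tabular}{p{5.6cm}ccc}
\toprule
\textbf{Setting} & \textbf{In \cite{PS}} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
AV, best radius for the instance & $11/3$ & $2.101$ & $1.88$\\
\midrule
AV, random quota & -- & $2.101$ & $2$\\
\midrule
AV, random quota above $\frac12$, nearest candidates always approved & -- & $\frac{\sqrt e}{\sqrt e-1}$ & matching\\
\midrule
Any randomized rule, given radius, nonempty ballots, at most a fraction $p\in(0,1)$ approve the optimum & $\infty$ (AV) & $\max\{3,\frac{2-p}{1-p}\}$ & matching\\
\bottomrule
\end{tabular}
\caption{Distortion in general metric spaces under worst-case tie-breaking. The last two columns are proved in this paper. The first two rows allow empty ballots.}
\label{tab:summary}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We write $x_+=\max\{x,0\}$, and we set $0/0=1$ and $x/0=\infty$ for $x>0$.

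\subsection{The Metric Model}

An \emph{instance} $I=(N,C,d)$ consists of voters $N=\{1,\dots,n\}$, a finite nonempty set $C$ of candidates, and a pseudo-metric $d$ on $N\cup C$. Let $\cost(c)=\frac1n\sum_{i\in N}d(i,c)$. We fix a candidate $c_o$ of minimum cost, and write $\mu=\cost(c_o)$ and $y_i=d(i,c_o)$. The \emph{excess} of a candidate $c$ is $\ex(c)=\cost(c)-\mu$.

For $t\in[0,1)$, let $y(t)$ be the $(\lfloor tn\rfloor+1)$-th smallest of the numbers $y_1,\dots,y_n$. Then $y$ is a nondecreasing step function, and $\int_0^1y=\mu$.

\subsection{Approval Profiles}

The \emph{profile of radius} $r\ge0$ assigns to voter $i$ the ballot
\[
A_r(i)=\{c\in C: d(i,c)\le r\}.
\]
Following~\cite{PS}, we call it \emph{$p$-efficient} if exactly $pn$ voters approve $c_o$. The \emph{globally consistent} profiles of~\cite{PS} are the profiles $A_r$ with no empty ballot.

Unless stated otherwise, we allow empty ballots. Any constant bound for the best radius, including $11/3$, needs them. Indeed, take two candidates at distance $1$, put $n-1$ voters at the first one, and put one voter at distance $1$ from both. At every radius with no empty ballot the two candidates tie, although their costs differ by a factor of $n$.

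Empty ballots can also be avoided by letting remote voters use a larger radius. The \emph{completed profile} of radius $r$ is given by
\[
A^+_r(i)=\Bigl\{c\in C: d(i,c)\le\max\bigl\{r,\min_{c'\in C}d(i,c')\bigr\}\Bigr\}.
\]

\subsection{Voting Rules}

An \emph{approval-based rule} maps each profile to a candidate or, if it is randomized, to a probability distribution over candidates. It sees neither $d$ nor $r$.

\paragraph{Approval Voting}
The \emph{AV winners} of a profile are the candidates with the most approvals.

\paragraph{Quota rules}
For $q\in(0,1]$, let $r_q$ be the smallest $r\ge0$ such that some candidate has at least $qn$ approvals in $A_r$. A \emph{quota rule} draws $q$ from a fixed distribution on $(0,1]$ and elects an AV winner of $A_{r_q}$. A \emph{completed quota rule} does the same with $A_r^+$ in place of $A_r$. Unlike approval-based rules, these procedures choose the radius. They do so by observing only the highest approval score.

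\subsection{Distortion}

The \emph{distortion of a candidate} $c$ is $\cost(c)/\mu$. The distortion of a rule in an instance is the expected distortion of the elected candidate, and the \emph{distortion of the rule} is the supremum over the instances under consideration. Ties among AV winners are broken in the worst way. Our upper bounds therefore hold for any tie-breaking. Our lower bounds for AV need only that $c_o$ is last in a fixed tie-breaking order.

\section{Distortion of Approval Voting}\label{sec:av}

The following notion covers both the profiles considered in~\eqref{eq:f} and those produced by quota rules.

\begin{definition}
Let $q\in(0,1)$. A radius $r$ is \emph{$q$-admissible} if some candidate has at least $qn$ approvals in $A_r$, and at most $qn$ voters satisfy $y_i<r$. By $\Delta_I(q)$ we denote the largest distortion of an AV winner at a $q$-admissible radius in instance $I$.
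\end{definition}

The radius of a $q$-efficient profile is $q$-admissible. So is $r_q$, since otherwise $c_o$ would reach the quota at a smaller radius. Hence $\Delta_I(q)$ is defined for every $q$. It is a step function, as it depends only on $\lfloor qn\rfloor$ and $\lceil qn\rceil$.

A $q$-admissible radius is at most $y(q)$. Thus, both parts of the next lemma apply to the AV winners at such a radius.

\begin{restatable}{lemma}{lemKey}\label{lem:key}
Let $q\in(0,1)$ and $w\in C$.
\begin{enumerate}
\item[(a)] If $q\le\frac12$ and at least $qn$ voters $i$ satisfy $d(i,w)\le y(q)$, then
\[\ex(w)\le y(q)+(1-2q)\,y(1-q).\]
\item[(b)] If $q\ge\frac12$ and at least $qn$ voters $i$ satisfy $d(i,w)\le\max\{y(q),y_i\}$, then
\[\ex(w)\le y(q)-\int_{1-q}^{q}y(t)\,dt.\]
\end{enumerate}
\end{restatable}

Both bounds are linear in $y$, so they can be added up over different quotas. We use the weights
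\[
g(q)=\frac1W\cdot\begin{cases}
0 & \text{for } 0<q<\frac15,\\
e^{q^2+4/25} & \text{for } \frac15\le q\le\frac12,\\
2(1-q)\,e^{(1-q)^2+4/25} & \text{for } \frac12<q<\frac45,\\
e^{1-q} & \text{for } \frac45\le q<1,
\end{cases}
\]
where $W\approx0.9085$ is the constant that makes $g$ a probability density. The first part of our main theorem is the bound of~\cite{PS}, extended to admissible radii. The second part is the improvement.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
For every instance $I$:
\begin{enumerate}
\item $\Delta_I(q)\le f(q)$ for all $q\in(0,1)$;
\item $\displaystyle\int_0^1g(q)\,\Delta_I(q)\,dq\le1+\frac1W<2.101$.
\end{enumerate}
\end{restatable}

Since $r_q$ is $q$-admissible, and the minimum of $\Delta_I$ is at most its average, we get the following.

\begin{corollary}\label{cor:main}
Suppose that empty ballots are allowed.
\begin{enumerate}
\item The quota rule with density $g$ has distortion less than $2.101$.
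\item Every instance has a radius $r$ such that every AV winner of $A_r$ has distortion less than $2.101$.
\end{enumerate}
\end{corollary}

Neither statement can be improved by much.

\begin{restatable}{theorem}{thmQuotaLower}\label{thm:quota-lower}
Every quota rule has distortion greater than $2$.
\end{restatable}

\begin{restatable}{theorem}{thmRadiusLower}\label{thm:radius-lower}
There is an instance in which, for every $r\ge0$, some AV winner of $A_r$ has distortion greater than $1.88$.
\end{restatable}

Part (b) of Lemma~\ref{lem:key} also applies to completed profiles. So we can stay below $3$ without empty ballots by using only quotas above $\frac12$. For these quotas we obtain the exact optimum.

\begin{restatable}{theorem}{thmCompleted}\label{thm:completed}
The completed quota rule with density $e^{1-q}/(\sqrt e-1)$ on $(\frac12,1)$ has distortion $\sqrt e/(\sqrt e-1)<2.542$. No completed quota rule with quotas in $(\frac12,1]$ has smaller distortion.
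\end{restatable}

\section{Distortion of Other Approval-Based Rules}\label{sec:other}

In this section the radius is given and all ballots are nonempty. For small $p$, AV fails because a small and distant group of voters can outnumber the supporters of every other candidate. The following rule limits the influence of such a group, while still favoring candidates with many approvals.

\begin{definition}
The \emph{Top-Half rule} works as follows. Each voter $i$ nominates a candidate $c_i$ from her ballot with the largest number of approvals. The voters are ordered so that the approval scores of their nominees are nonincreasing. The rule draws $U$ uniformly from $(0,\frac12]$ and elects the nominee of the voter in position $\lceil Un\rceil$.
\end{definition}

The rule does not need to know $p$, and its ties may be broken arbitrarily.

\begin{restatable}{theorem}{thmTopHalf}\label{thm:tophalf}
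Let $p\in[0,1)$. On every $p$-efficient profile $A_r$ with nonempty ballots, the Top-Half rule has distortion at most $\max\{3,\frac{2-p}{1-p}\}$.
\end{restatable}

This bound equals $f(p)$ for $p\ge\frac14$ and is smaller for $p<\frac14$. The next theorem shows that randomization is necessary for such an improvement, and that little more is possible even for a rule designed for one value of $p$.

\begin{restatable}{theorem}{thmRuleLower}\label{thm:rule-lower}
Let $p\in(0,1)$ be rational. On $p$-efficient profiles $A_r$ with nonempty ballots:
\begin{enumerate}
\item every randomized approval-based rule has distortion at least $\frac{2-p}{1-p}$ if $p\ge\frac12$, and at least
\[3-\frac{1-2p}{\lfloor1/p\rfloor(1-p)}>\frac{11}{4}\qquad\text{if } p<\tfrac12;\]
\item every deterministic approval-based rule has distortion at least $f(p)$.
\end{enumerate}
\end{restatable}

The randomized lower bound tends to $3$ as $p\to0$, and the bound of Theorem~\ref{thm:tophalf} is continuous and nondecreasing in $p$. Together they give an exact answer.

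\begin{corollary}
Let $p\in(0,1)$, and consider the profiles $A_r$ with nonempty ballots in which at most $pn$ voters approve $c_o$. The smallest distortion of a randomized approval-based rule on these profiles is $\max\{3,\frac{2-p}{1-p}\}$. The Top-Half rule attains it for all $p$ simultaneously.
\end{corollary}

\section{Related Work}

Distortion is due to Procaccia and Rosenschein~\cite{PR}, and its metric version to Anshelevich et al.~\cite{ABEPS}. For deterministic ranking-based rules the optimal metric distortion is $3$~\cite{ABEPS,GHS,KK}. Random Dictatorship also achieves $3$~\cite{AP,FFG}, and the Top-Half rule is a variant of it. For randomized ranking-based rules, Charikar and Ramakrishnan~\cite{CR} proved a lower bound of $2.1126$. Charikar et al.~\cite{CRWW} proved an upper bound of $2.753$, which recent preprints lower to $5/2$~\cite{Frank,Ye} and to below $2.14$~\cite{Shah}; see also~\cite{CFHRWY}. Our constant $2.101$ is below the lower bound for rankings. This is possible because a common radius compares the distances of different voters, which rankings do not.

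The closest work is that of Pierczy\'nski and Skowron~\cite{PS}, from which we take the model and the notion of efficiency. They also study an acceptability-based distortion of ranking rules, which we do not consider. We know of no earlier improvement of~\eqref{eq:f} or of the bound $11/3$. Two later papers obtain approval ballots in other ways, so their bounds are not comparable with ours. Anshelevich et al.~\cite{AFJV} let each voter approve the candidates within a fixed multiple of the distance to her favorite, and achieve $1+\sqrt2$ when the distances between candidates are known. Frank and Peters~\cite{FP} derive the ballots from rankings and a plurality poll, and show that AV then achieves $2+\sqrt5$.

Enlarging ballots until a quota is met is the idea behind Bucklin's rule and fallback bargaining~\cite{BK}. These rules use ranks rather than distances, and their distortion is analyzed in~\cite{FP}. For a fixed $q$, a quota rule minimizes the $q$-quantile of the distances to the voters. It is therefore a metric version of the median and quantile rules of Bassett and Persky~\cite{BP} and of Balinski and Laraki~\cite{BL}. Drawing a threshold of a voting rule from a tailored distribution, in order to lower its distortion, is an idea used earlier by Charikar et al.~\cite{CRWW}.

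\section{Conclusion}

The value $3$ limits AV only when the efficiency of the profile is fixed before the instance is chosen. With empty ballots allowed, a random quota brings the expected distortion below $2.101$. When the radius is given and the ballots are nonempty, randomization removes the unbounded loss caused by voters who approve too few candidates. No approval-based rule removes the loss caused by voters who approve too many.

Two constants remain open. The optimal distortion of a quota rule lies between $2$ and $2.101$, and the guarantee for the best radius lies between $1.88$ and $2.101$. Our upper bound compares each winner only with $c_o$, so one might improve it by using the distances between the winners at different radii. Our lower bounds use general metrics, and the constants may be smaller on the line.

\appendix
\section{Proofs Deferred from the Main Text}

All our lower bounds use the following construction. We start from a pseudo-metric $\delta$ on the voters and one more point, the \emph{hub}, and view it as a complete weighted graph. Let $S$ be a nonempty set of voters, and let $\rho\ge\frac12\max_{i,j\in S}\delta(i,j)$. The candidate $\cand S\rho$ is a new vertex joined to each voter of $S$ by an edge of length $\rho$. After adding any number of such candidates, we let $d$ be the shortest-path distance. A detour from $i$ to $j$ through $\cand S\rho$ has length $2\rho\ge\delta(i,j)$, so it shortens no path. Hence $d$ extends $\delta$, and
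\begin{equation}\label{eq:attach}
d(i,\cand S\rho)=\rho+\min_{j\in S}\delta(i,j)\qquad\text{for every voter } i.
\end{equation}
We call $\delta$ a \emph{star} if the distance between voters at different points is the sum of their distances to the hub.

\subsection{Proof of Lemma~\ref{lem:key}}

\lemKey*

\begin{proof}
Number the voters so that $y_1\le\dots\le y_n$, and identify voter $i$ with the interval $[\frac{i-1}n,\frac in)$. Then $y(t)=d(t,c_o)$, and
\[\ex(w)=\int_0^1\bigl(d(t,w)-y(t)\bigr)\,dt.\]
Choose a finite union $S$ of left-closed, right-open intervals, of total length exactly $q$, all of whose points are voters satisfying the hypothesis. Let $h=\min_{t\in S}y(t)$. The leftmost point of $S$ is at most $1-q$, so $h\le y(1-q)$.

A voter of $S$ at distance $h$ from $c_o$ is within distance $y(q)$ of $w$. In case (a) this is the hypothesis, and in case (b) it follows from $h\le y(1-q)\le y(q)$. Thus $d(c_o,w)\le y(q)+h$, and the triangle inequality gives
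\begin{equation}\label{eq:outside}
\int_{[0,1)\setminus S}\bigl(d(t,w)-y(t)\bigr)\,dt\le(1-q)\bigl(y(q)+h\bigr).
\end{equation}

In case (a), the integral over $S$ is at most $q(y(q)-h)$. Adding~\eqref{eq:outside}, we get $\ex(w)\le y(q)+(1-2q)h$. The claim follows since $1-2q\ge0$ and $h\le y(1-q)$.

In case (b), let $\bar y(t)=\min\{y(t),y(q)\}$. For $t\in S$ we have $d(t,w)-y(t)\le y(q)-\bar y(t)$. Together with~\eqref{eq:outside}, this gives
\[\ex(w)\le y(q)+(1-q)h-\int_S\bar y.\]
The leftmost part of $S$ of length $1-q$ contributes at least $(1-q)h$ to $\int_S\bar y$. The rest of $S$ has length $2q-1$ and lies in $[1-q,1)$. As $\bar y$ is nondecreasing, this rest contributes at least $\int_{1-q}^q\bar y=\int_{1-q}^qy$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\thmMain*

\begin{proof}
Let $E(q)$ be the largest excess of an AV winner at a $q$-admissible radius. Such a radius is at most $y(q)$, and such a winner has at least $qn$ approvals, so Lemma~\ref{lem:key} bounds $E(q)$. If $\mu=0$, then $y\equiv0$, $E\equiv0$ and $\Delta_I\equiv1$. We may therefore assume that $\mu>0$, so that $\Delta_I=1+E/\mu$.

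\paragraph{Part 1.}
For $q\ge\frac12$ we have $E(q)\le y(q)\le\mu/(1-q)$, which gives $\Delta_I(q)\le\frac{2-q}{1-q}$. For $q\le\frac12$, put $x=y(1-q)-y(q)\ge0$. Then
\[
E(q)\le2(1-q)y(q)+(1-2q)x\qquad\text{and}\qquad\mu\ge(1-q)y(q)+qx.
\]
Hence $E(q)\le\max\{2,\frac{1-2q}q\}\,\mu$, which gives $\Delta_I(q)\le f(q)$.

\paragraph{Part 2.}
For $t\in[0,\frac12]$, define
\[
M(t)=\int_t^{1-t}y,\qquad
L(t)=\begin{cases}e^t&\text{for } t\le\frac15,\\ e^{t^2+4/25}&\text{for } t\ge\frac15.\end{cases}
\]
Both functions are continuous and piecewise smooth. We have $M(0)=\mu$ and $M(\frac12)=0$. Outside a finite set, $M'(t)=-y(t)-y(1-t)$. For $t\in(0,\frac12)$, Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:two}
E(t)\le y(t)+(1-2t)y(1-t),\qquad E(1-t)\le y(1-t)-M(t).
\end{equation}
We claim that for all but finitely many $t\in(0,\frac12)$,
\begin{equation}\label{eq:derivative}
\begin{split}
W\bigl(g(t)E(t)+g(1-t)E(1-t)\bigr)&\le L(t)\bigl(y(t)+y(1-t)\bigr)-L'(t)M(t)\\
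&=-(LM)'(t).
\end{split}
\end{equation}
For $t<\frac15$ we have $g(t)=0$ and $Wg(1-t)=L'(t)=L(t)$. So the claim follows from the second inequality of~\eqref{eq:two} and from $y(t)\ge0$. For $t>\frac15$ we have $Wg(t)=L(t)$ and $Wg(1-t)=L'(t)=2tL(t)$. We add the inequalities~\eqref{eq:two} with these weights. The coefficient of $y(1-t)$ is then $(1-2t)L(t)+2tL(t)=L(t)$, and the claim follows again.

Integrating~\eqref{eq:derivative} over $(0,\frac12)$, we obtain
\[W\int_0^1g(q)E(q)\,dq\le L(0)M(0)-L(\tfrac12)M(\tfrac12)=\mu.\]
Thus $\int_0^1g\,\Delta_I\le1+1/W$. It remains to estimate
\[
W=\int_{1/5}^{1/2}L+\int_0^{1/2}L'=e^{4/25}\Bigl(e^{1/4}+\int_{1/5}^{1/2}e^{t^2}\,dt\Bigr)-1.
\]
We have $e^{4/25}>1.1735$, $e^{1/4}>1.2840$, and
\[\int_{1/5}^{1/2}e^{t^2}\,dt\ge\int_{1/5}^{1/2}\Bigl(1+t^2+\frac{t^4}2+\frac{t^6}6\Bigr)dt>0.3422.\]
Hence $W>1.1735\cdot1.6262-1>0.9083$, and $1+1/W<2.101$.
\end{proof}

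\subsection{Proof of Theorem~\ref{thm:quota-lower}}

\thmQuotaLower*

\begin{proof}
We construct a family of instances, and weights on it, such that every quota does badly on average. Let $n$ be a multiple of $5$, and let $\varepsilon=1/n$. The outcome for a quota $q$ depends only on $\lceil qn\rceil$, so it suffices to consider quotas $q=k/n$ with $k\in\{1,\dots,n\}$.

\paragraph{The instances.}
For $z\in[\frac15,1)$, the instance $I_z$ is built on a star. A set $Z$ of $\lfloor zn\rfloor$ voters lies at the hub. The other voters, called \emph{far}, are at distance $1$ from the hub. If $z\le\frac45$, a set $K$ of $n/5$ far voters shares one point. Otherwise $K=\emptyset$. Each far voter outside $K$ has a point of her own.

For each integer $k$ with $|Z|<k\le n$, choose a set $S_k$ as follows.
\begin{enumerate}
\item[(i)] If $k\le n-|Z|$, then $S_k$ consists of $k$ far voters and contains $K$.
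\item[(ii)] If $n-|Z|<k\le n-|K|$, then $S_k$ consists of $Z$ and $k-|Z|$ far voters outside $K$.
\item[(iii)] If $k>n-|K|$, then $S_k$ consists of $Z\cup K$ and $(k-|Z|-|K|)_+$ other voters.
\end{enumerate}
Since $|K|\le|Z|$, the cases are disjoint and the sets exist. We have $|S_k|=k$, except when $n-|K|<k<|Z|+|K|$, in which case $S_k=Z\cup K$. The candidates are
\[
o=\cand Z{3\varepsilon},\qquad u=\cand K{2\varepsilon}\ \ (\text{if }K\ne\emptyset),\qquad w_k=\cand{S_k}{1+\varepsilon k/n}.
\]

\paragraph{The winners.}
No set $S_k$ separates two voters who share a point. So by~\eqref{eq:attach}, at radii up to $1+\varepsilon$, the candidates $o$, $u$ and $w_k$ get no approvals from outside $Z$, $K$ and $S_k$, respectively. This determines the unique winner for the quota $q=k/n$.
\begin{itemize}
\item If $q\le\frac15$ and $z\le\frac45$, then $u$ wins.
\item In all other cases with $q\le z$, candidate $o$ wins.
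\item If $q>z$, then $w_j$ wins, where $j$ is the least index with $|S_j|\ge k$. Either $j=k$, or $S_j=Z\cup K=S_k$.
\end{itemize}

We compute the costs from~\eqref{eq:attach}, up to errors $O(1/n)$ that are uniform in $z$ and $q$. The cost of $o$ is $1-z$, and the cost of $u$ is $z+2(\frac45-z)=(1-z)+\frac35$. In case (i), the cost of $w_k$ is $1+z+2(1-z-q)=(1-z)+2-2q$. In cases (ii) and (iii), it is $(1-z)+1-s$, where $sn$ is the number of far voters in $S_k$. Here $s=q-z$ in case (ii), and $s=\max\{q-z,\frac15\}$ in case (iii). Case (iii) occurs exactly when $z\le\frac45<q$.

Thus, the winner has cost $1-z+\Gamma(z,q)+O(1/n)$, where
\[
\Gamma(z,q)=\begin{cases}
\frac35\cdot\mathbf 1[q\le\frac15,\ z\le\frac45]&\text{for } q\le z,\\[3pt]
1-\bigl(q-\max\{z,1-q\}\bigr)-\mathbf 1[z\le\frac45<q]\,(z+\frac15-q)_+&\text{for } q>z.
\end{cases}
\]

\paragraph{The weights.}
Let $\omega$ be the finite measure on $[\frac15,1)$ with the distribution function
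\[
Y(z)=\begin{cases}
0&\text{for } z<0.2,\\
1/(2-2z)&\text{for } 0.2\le z<0.5,\\
1+2.12\,(z-0.5)&\text{for } 0.5\le z<0.8,\\
1.69+1.55\,(z-0.8)&\text{for } 0.8\le z\le1.
\end{cases}
\]
It has atoms at $0.2$ and $0.8$. We have $\int_0^{0.8}Y=\frac12\ln1.6+0.3954<0.6305$ and $\int_{0.8}^1Y=0.369$. Therefore
\begin{equation}\label{eq:budget}
\int(1-z)\,d\omega(z)=\int_0^1Y<0.9995.
\end{equation}

We claim that $H(q)=\int\Gamma(z,q)\,d\omega(z)\ge1$ for all $q\in(0,1]$. For $q\le0.2$ we have $H(q)=0.6\cdot1.69>1$. For $0.2<q\le0.5$ we have $H(q)=(2-2q)Y(q)=1$. For $q>0.5$, Fubini's theorem gives
\[
H(q)=Y(q^-)-\int_{1-q}^qY-\mathbf 1[q>0.8]\int_{[0.2,\,0.8]}(z+0.2-q)_+\,d\omega(z),
\]
where $Y(q^-)$ is the left limit. This function is concave on each of the intervals $(0.5,0.8]$ and $(0.8,1]$. Indeed, on each of them $Y(q^-)$ is affine and the last integral is convex in $q$. The second derivative of $\int_{1-q}^qY$ is $2.12-\frac1{2q^2}>0$ on the first interval and $1.55$ on the second.

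So it suffices to check the endpoints. As $q\downarrow0.8$, the last integral tends to $\int_{0.6}^{0.8}(1.69-Y(t))\,dt=0.0532$. Hence
\begin{align*}
H(0.5^+)&=1, & H(0.8)&>1.636-0.6305>1,\\
H(0.8^+)&>1.69-0.6305-0.0532>1, & H(1)&>2-0.9995>1.
\end{align*}
This proves the claim.

Now suppose that a quota rule has finite distortion $D$. In $I_z$, the expected cost of its winner is at most $D\cdot\cost(o)$. With $q$ rounded up to a multiple of $1/n$, this means that
\[\Exp_q[\Gamma(z,q)]\le(D-1)(1-z)+O(1/n).\]
We integrate with respect to $\omega$, and use the claim and~\eqref{eq:budget}. This gives $1\le0.9995\,(D-1)+O(1/n)$. Letting $n\to\infty$, we get $D>2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:radius-lower}}

\thmRadiusLower*

\begin{proof}
Let $n$ be a multiple of $30$, let $k=11n/30$, and put $h_j=1.08\,(1-1/n)^{-j}$ for $0\le j\le k$. Since $1.08\,e^{11/30}<1.559$, we can take $n$ so large that $h_k\le1.56$. From $h_j/n=h_j-h_{j-1}$ we get
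\begin{equation}\label{eq:telescope}
\frac1n\sum_{i=1}^jh_i=h_j-1.08.
\end{equation}
There are four groups of voters:
\begin{center}
\begin{tabular}{lcccc}
\toprule
Group & $G_0$ & $G_1$ & $G_2$ & $G_3$\\
\midrule
Size & $8n/30$ & $3n/30$ & $11n/30$ & $8n/30$\\
Distance to the hub & $0$ & $0.8$ & $h_1,\dots,h_k$ & $15/7$\\
\bottomrule
\end{tabular}
\end{center}
Each of $G_0$, $G_1$ and $G_3$ occupies a single point. Distinct voters of $G_2$ are at distance $1.6$. The distance between voters of different groups is the sum of their distances to the hub. The hub and $G_2$ form a metric space, because all their nonzero distances lie in $[1,2]$. The other groups are glued to this space at the hub, so we have a pseudo-metric.

Let $S_j$ be the set of voters within distance $h_j$ of the hub. The candidates are
\[
c_o=\cand{G_0}0,\quad u_0=\cand{G_3}0,\quad u_1=\cand{G_2}{0.8},\quad u_2=\cand N{15/7},
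\]
and $w_j=\cand{S_j}{h_j}$ for $1\le j\le k$. By~\eqref{eq:telescope}, the cost of $c_o$ is
\[\mu=0.08+(h_k-1.08)+\tfrac47<1.132.\]
Each voter outside $S_j$ has a nearest member of $S_j$ at the hub, since $h_k<1.6$. So~\eqref{eq:attach} and~\eqref{eq:telescope} give
\begin{align*}
\cost(u_0)-\mu&=\bigl(1-2\cdot\tfrac8{30}\bigr)\cdot\tfrac{15}7=1,\\
\cost(u_1)-\mu&=0.8+\tfrac{19}{30}h_1-(h_k-1.08)\ge0.8+0.684-0.48>1,\\
\cost(u_2)-\mu&=\tfrac{15}7-\mu>1,\\
\cost(w_j)-\mu&=h_j-0.08-(h_j-1.08)=1.
\end{align*}
Thus $c_o$ is optimal, and every other candidate has distortion at least $1+1/1.132>1.88$.

It remains to find, for each $r$, another candidate with at least as many approvals as $c_o$. For $r<0.8$ we take $u_0$, as $|G_3|=|G_0|$. For $0.8\le r<h_1$ we take $u_1$, as $|G_2|=|G_0|+|G_1|$. For $h_1\le r<15/7$ we take $w_j$, where $j$ is the largest index with $h_j\le r$. For $r\ge15/7$ we take $u_2$.
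\end{proof}

\subsection{Proof of Theorem~\ref{thm:completed}}

\thmCompleted*

\begin{proof}
For $q\in(\frac12,1)$, let $E(q)$ be the largest excess of a winner for the quota $q$. Candidate $c_o$ has at least $qn$ approvals at radius $y(q)$, so the rule stops at some $r\le y(q)$. The nearest candidate of voter $i$ is within distance $y_i$ of her. Hence every $w\in A_r^+(i)$ satisfies $d(i,w)\le\max\{y(q),y_i\}$, and Lemma~\ref{lem:key}(b) applies to every winner. With $M(t)=\int_t^{1-t}y$, for all but finitely many $t\in(0,\frac12)$ we get
\[e^tE(1-t)\le e^t\bigl(y(1-t)-M(t)\bigr)\le-\bigl(e^tM(t)\bigr)'.\]
Integration gives $\int_{1/2}^1e^{1-q}E(q)\,dq\le\mu$. So the distortion is at most $1+1/(\sqrt e-1)=\sqrt e/(\sqrt e-1)$.

For the lower bound, let $n\ge4$ be even. Take a star with a set $Z$ of $n/2$ voters at the hub. For $1\le j\le n/2$, put voter $j$ at a point of her own, at distance $h_j=(1-1/n)^{-j}$ from the hub. As in~\eqref{eq:telescope}, $\frac1n\sum_{i=1}^jh_i=h_j-1$. The candidates are $c_o=\cand Z0$ and, for $1\le j\le n/2$,
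\[u_j=\cand{\{j\}}{\tfrac12},\qquad w_j=\cand{Z\cup\{1,\dots,j\}}{h_j}.\]
By~\eqref{eq:attach}, we have $\mu=h_{n/2}-1$, $\ex(w_j)=1$, and $\ex(u_j)=\frac12+(1-\frac2n)h_j\ge1$.

For $r<h_1$, only the voters of $Z$ approve $c_o$ in $A_r^+$, because voter $j$ has $u_j$ at distance $\frac12$. So $c_o$ reaches no quota above $\frac12$ at such a radius. For $r\ge h_1$, every voter who approves $c_o$ also approves $w_j$, where $j$ is the largest index with $h_j\le r$. Hence, for every $q>\frac12$, some winner differs from $c_o$. Its distortion is at least $1+1/(h_{n/2}-1)$, which tends to $\sqrt e/(\sqrt e-1)$ as $n\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tophalf}}

\thmTopHalf*

\begin{proof}
Let $\sigma_i$ be the fraction of voters who approve the nominee $c_i$. Let $h$ be the smallest distance from one of these voters to $c_o$. Then $h\le y_i$ and $d(c_o,c_i)\le r+h$. So the difference $d(j,c_i)-y_j$ is at most $r-h$ if $j$ approves $c_i$, and at most $r+h$ otherwise. Averaging over $j$ gives
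\begin{equation}\label{eq:nominee}
\ex(c_i)\le r+(1-2\sigma_i)h\le r+(1-2\sigma_i)_+\,y_i.
\end{equation}

Let $P$ be the set of the $pn$ voters who approve $c_o$. Each $i\in P$ could have nominated $c_o$, so $\sigma_i\ge p$. Put $x_i=y_i$ for $i\in P$, and $x_i=y_i-r$ for $i\notin P$. These numbers are nonnegative, and their average is $\mu-(1-p)r$. In particular, $r\le\mu/(1-p)$. Let $v$ be the voter drawn by the rule. No voter is drawn with probability above $2/n$, so
\begin{equation}\label{eq:spread}
\Exp[x_v]\le2\mu-2(1-p)r.
\end{equation}

\paragraph{Case 1: $p\ge\frac12$.}
At least $\lceil n/2\rceil$ voters have $\sigma_i\ge\frac12$, so $\sigma_v\ge\frac12$ always. By~\eqref{eq:nominee}, $\ex(c_v)\le r\le\mu/(1-p)$. The distortion is thus at most $\frac{2-p}{1-p}$.

\paragraph{Case 2: $p<\frac12$, and each voter of $P$ is drawn with probability $2/n$.}
This includes the case $p=0$. Here $v\notin P$ with probability $1-2p$. By~\eqref{eq:nominee} and~\eqref{eq:spread},
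\[\Exp[\ex(c_v)]\le r+\Exp[y_v]=r+(1-2p)r+\Exp[x_v]\le2\mu.\]

\paragraph{Case 3: $p<\frac12$, and some $i\in P$ is drawn with probability below $2/n$.}
The position of $i$ is at least $\lfloor n/2\rfloor+1$, so $v$ never comes after $i$ in the order. Hence $\sigma_v\ge\sigma_i\ge p$. By~\eqref{eq:nominee} and~\eqref{eq:spread},
\[\Exp[\ex(c_v)]\le r+(1-2p)\bigl(r+\Exp[x_v]\bigr)\le2(1-p)r+\Exp[x_v]\le2\mu.\]
In Cases 2 and 3 the distortion is therefore at most $3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rule-lower}}

\thmRuleLower*

\begin{proof}
Choose $n\ge2$ such that $pn$ is an integer, and let $k=\lfloor1/p\rfloor$. Divide the voters into \emph{blocks}: $k$ \emph{main} blocks of size $pn$, and one singleton block for each remaining voter. Each block has $\ell$ candidates of its own, approved by exactly the voters of that block.

This profile has the following realizations. Choose a main block $B_0$ and one of its candidates, $c_o$. Take a star with $B_0$ at the hub, and with each other block $B$ at a point of its own, at distance $t_B>1$ from the hub. Let $c_o=\cand{B_0}0$, and let every other candidate be a copy of $\cand B1$, where $B$ is its block. By~\eqref{eq:attach}, our profile is exactly $A_1$. The cost of $c_o$ is $\mu=\sum_{B\ne B_0}t_B|B|/n$. For a candidate $c\ne c_o$ of block $B$,
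\[
\cost(c)-\mu=\begin{cases}
1&\text{if } B=B_0,\\
1+(1-2|B|/n)\,t_B&\text{if } B\ne B_0.
\end{cases}
\]
Every block $B\ne B_0$ satisfies $|B|/n\le\min\{p,\frac12\}$. So all these differences are at least $1$, candidate $c_o$ is the unique optimum, and the profile is $p$-efficient.

\paragraph{Randomized rules.}
The rule returns the same distribution for all the realizations. Choose $B_0$ so that its candidates have total probability at most $1/k$, and choose $c_o$ with probability at most $1/\ell$. Let all $t_B$ tend to $1$, so that $\mu\to1-p$. For $p\ge\frac12$, the expected excess is at least $1-1/\ell$. For $p<\frac12$, the candidates of the blocks other than $B_0$ have excess at least $2-2p$. So the expected excess is at least
\[2-2p-\frac{1-2p}k-\frac1\ell.\]
Letting $\ell\to\infty$ gives both bounds. Finally, $p>\frac1{k+1}$ implies that $\frac{1-2p}{k(1-p)}<\frac{k-1}{k^2}\le\frac14$.

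\paragraph{Deterministic rules.}
For $p\ge\frac12$ the bound follows from the randomized case. For $p<\frac12$ we have $k\ge2$, so we can choose $B_0$ different from the block $B$ of the elected candidate. Let $b=|B|/n\le p$. If all the blocks other than $B_0$ approach distance $1$ from the hub, the distortion tends to $1+\frac{2-2b}{1-p}\ge3$. If instead $t_B\to\infty$ and the other blocks stay fixed, it tends to $\frac{1-b}b\ge\frac{1-p}p$. The larger of $3$ and $\frac{1-p}p$ is $f(p)$.
\end{proof}

\end{document}
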